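# A Short Convergence Proof for the Hu–Zhang Neural Network for Quadratic and Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang proved that their recurrent neural network for a solvable convex quadratic program, possibly linear, is Lyapunov stable and converges to an equilibrium, provided that the initial primal state satisfies the box constraints. We give a shorter, elementary proof that does not need this proviso. Measured from an equilibrium, the output of each activation function lies between zero and its input. This fact yields one integral estimate, which gives stability at once and convergence after an integration by parts. The argument uses neither variational inequalities nor an invariance principle.

**Keywords:** Recurrent neural network, Quadratic programming, Linear programming, Sector condition, Global convergence.

## 1 Introduction

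We are concerned with the quadratic program

$$
\begin{array}{ll}
\text{minimize} & \frac12x^TQx+p^Tx\\
\text{subject to} & Ax=b,\quad Cx\le d,\quad x\in X.
\end{array}\tag{1}
$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb R^{r\times n}$, $C\in\mathbb R^{m\times n}$, and $X=\{x\in\mathbb R^n: l_i\le x_i\le h_i\text{ for all }i\}$ is a nonempty box whose bounds may be infinite. Linear programming is the case $Q=0$.

Several recurrent neural networks for (1) are built from the projections $\mathcal P_X$ and $(\cdot)^+$, which clip each coordinate to $[l_i,h_i]$ and to $[0,\infty)$, respectively. Starting from the networks of Xia [2] and Gao [3], Hu and Zhang [1] obtained the following one, with state $u=(x,y,z)\in\mathbb R^{n+m+r}$ and gain $\lambda>0$:

$$
\frac{du}{dt}=-\lambda F(u),\qquad
F(u)=\begin{pmatrix}2(x-\tilde x)\\ y-\tilde y\\ 2(A\tilde x-b)\end{pmatrix},\tag{2}
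$$

where

$$
\tilde y=(y+Cx-d)^+,\qquad \tilde x=\mathcal P_X\big((I-Q)x-C^T\tilde y+A^Tz-p\big).
$$

Related designs appear in [4, 5]. The main result of [1], its Theorem 2, assumes that (1) has a solution and that $x(t_0)\in X$. It states that (2) is Lyapunov stable, that the trajectory converges to an equilibrium, and that the equilibrium is asymptotically stable if it is unique.

The proof in [1], which builds on [3], is the simplest earlier proof known to us. It constructs a Lyapunov function from an auxiliary convex function and estimates its derivative by combining four projection and variational inequalities. It refers to [3] for a convexity lemma and for the existence of trajectories that stay in $X$. It then applies LaSalle's principle, identifies the largest invariant set, and recenters the Lyapunov function at a limit point.

Our proof has two steps. First, after the origin is moved to an equilibrium, two sign inequalities and a three-line calculation give an integral estimate. Second, an integration by parts shows that the mean square speed of a trajectory tends to zero, and this replaces the whole analysis of invariant sets. Neither step depends on where the trajectory starts. We therefore obtain the theorem for all initial states, an improvement that Hu and Zhang suggested on the strength of a simulation.

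The tools are classical. The function that emerges from our calculation is twice the Lyapunov function of [1], written in Lur'e–Postnikov form, and the calculation is of the type that underlies Popov's criterion [6, Chap. 7]. Sector conditions have been applied to other optimization networks and flows by Forti and Tesi [7] and, for strongly convex objectives, in [8, 9]. Differentiating a cross term to control an undamped variable is a standard device, familiar for instance from hypocoercivity [10]. The final passage to a limit is the usual Fejér-type argument, also present in [1]. Our contribution is the shorter proof assembled from these tools, together with the removal of the condition on the initial state.

Below, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\Omega^*=\{u:F(u)=0\}$. As in [1], problem (1) is assumed to have a solution.

## 2 Formulation of the Model

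We first recall from [1] how the equilibria are related to (1). Section 3 uses only the consequence that $\Omega^*\neq\emptyset$.

**Theorem 1.** *The solutions of* (1) *are exactly the $x$-components of the points of $\Omega^*$.*

*Proof.* For a differentiable convex objective and affine constraints, the Karush–Kuhn–Tucker conditions are necessary and sufficient for optimality [11, Sect. 28]. For (1), they require multipliers $y,z$ such that, with $g=Qx+p+C^Ty-A^Tz$:

1. $y\ge0$, $Cx\le d$ and $y^T(Cx-d)=0$;
2. $x\in X$, with $g_i\le0$ whenever $x_i>l_i$ and $g_i\ge0$ whenever $x_i<h_i$;
3. $Ax=b$.

Coordinate by coordinate, the first condition is equivalent to $y=(y+Cx-d)^+$ and the second to $x=\mathcal P_X(x-g)$. Together, the three conditions thus say that $F(u)=0$. ∎

The map $F$ is globally Lipschitz, since it is built from affine maps and clippings. Hence every initial state determines a unique continuously differentiable solution on $[t_0,\infty)$. By shifting and rescaling time, we take $t_0=0$ and $\lambda=1$.

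Fix $u^*=(x^*,y^*,z^*)\in\Omega^*$. At this point the activation outputs are $\tilde x=x^*$ and $\tilde y=y^*$, and $Ax^*=b$. In *coordinates centered at $u^*$*, the letters $x,y,z,\tilde x,\tilde y$ denote deviations from their values at $u^*$, and (2) becomes

$$
\dot x=2(\tilde x-x),\qquad \dot y=\tilde y-y,\qquad \dot z=-2A\tilde x.\tag{3}
$$

The inputs of $\mathcal P_X$ and $(\cdot)^+$ deviate from their values at $u^*$ by

$$
v=x-Qx-C^T\tilde y+A^Tz\qquad\text{and}\qquad s=y+Cx,
$$

respectively. In particular, $\tilde y_i=\sigma_i(s_i)$, where $\sigma_i$ is the continuous function

$$
\sigma_i(\theta)=\big((y^*+Cx^*-d)_i+\theta\big)^+-y_i^*.
$$

Clipping to an interval is nondecreasing and 1-Lipschitz, so the deviation of its output lies between zero and the deviation of its input. This is the *sector condition*:

$$
\tilde x_i\text{ lies between }0\text{ and }v_i,\qquad
\sigma_i(\theta)\text{ lies between }0\text{ and }\theta.\tag{4}
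$$

## 3 Stability Analysis

Put $K=2+\|Q\|+\|C\|^2$.

**Lemma 1.** *For every trajectory of* (2) *with $\lambda=1$, every $u^*\in\Omega^*$ and all $t\ge\tau\ge0$,*

$$
\|u(t)-u^*\|^2+\int_\tau^t\big(\|\dot x\|^2+\|\dot y\|^2\big)\le K\|u(\tau)-u^*\|^2.\tag{5}
$$

*Proof.* Center the coordinates at $u^*$. By (4), both $\tilde x^T(\tilde x-v)$ and $\tilde y^T(\tilde y-s)$ are nonpositive. By (3),

$$
\tilde x-v=\tfrac12\dot x+Qx+C^T\tilde y-A^Tz,\qquad \tilde y-s=\dot y-Cx.
$$

Therefore

$$
\begin{aligned}
0&\ge 2\tilde x^T(\tilde x-v)+2\tilde y^T(\tilde y-s)\\
&=\tilde x^T(\dot x+2Qx)+\tilde y^T\dot y+\tilde y^T(\dot y+C\dot x)+z^T\dot z\\
&=\big[\,u^T\dot u+x^TQ\dot x+\tilde y^T\dot s\,\big]+\tfrac12\|\dot x\|^2+\|\dot y\|^2+2x^TQx.
\end{aligned}
$$

The second line uses $2C(\tilde x-x)=C\dot x$ and $-2A\tilde x=\dot z$. The third substitutes $\tilde x=x+\frac12\dot x$ and $\tilde y=y+\dot y$ in the first two terms.

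The bracket equals $\frac12\dot E$, where

$$
E=\|u\|^2+x^TQx+2\sum_{i=1}^m\int_0^{s_i}\sigma_i(\theta)\,d\theta .
$$

Since $Q$ is positive semidefinite, it follows that $\dot E+\|\dot x\|^2+\|\dot y\|^2\le0$. By (4), the $i$th integral lies in $[0,s_i^2/2]$. Also $\|s\|^2\le(1+\|C\|^2)\|u\|^2$, so $\|u\|^2\le E\le K\|u\|^2$. Integrating from $\tau$ to $t$ gives (5). ∎

**Theorem 2.** *Suppose that $Q$ is symmetric positive semidefinite and that* (1) *has a solution. Then every equilibrium of* (2) *is Lyapunov stable, and from every initial state in $\mathbb R^{n+m+r}$ the trajectory converges to a point of $\Omega^*$. If $\Omega^*$ consists of one point, that point is globally asymptotically stable.*

*Proof.* Stability is immediate from (5). Since $\Omega^*\ne\emptyset$, (5) also shows that $u$ is bounded and that $\dot x$ and $\dot y$ are square integrable on $[0,\infty)$. Then $\dot u=-F(u)$ is bounded as well.

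In coordinates centered at an equilibrium, (3) gives $\dot z=-A(2x+\dot x)$. Hence

$$
\|\dot z\|^2=(2z-\dot z)^TA\dot x-2\,\frac{d}{dt}\big(z^TAx\big).
$$

Integrate this over $[0,T]$. The functions $2z-\dot z$ and $z^TAx$ are bounded, and $\int_0^T\|\dot x\|=O(\sqrt T)$ by the Cauchy–Schwarz inequality. Thus $\int_0^T\|\dot z\|^2=O(\sqrt T)$ as $T\to\infty$.

Let $\hat u$ minimize $\|F\|$ on the closure of $\{u(t):t\ge0\}$, which is compact. Then

$$
\|F(\hat u)\|^2\le\frac1T\int_0^T\|\dot u\|^2=O(T^{-1/2}),
$$

so $\hat u\in\Omega^*$. We may therefore apply (5) with $u^*=\hat u$. Because $\hat u$ lies in the closure of the trajectory,

$$
\limsup_{t\to\infty}\|u(t)-\hat u\|^2\le K\inf_{\tau\ge0}\|u(\tau)-\hat u\|^2=0.
$$

This proves convergence. The last assertion follows from stability and convergence. ∎

Restricting the initial state to $X\times\mathbb R^{m+r}$ gives Theorem 2 of [1]. By Theorem 1, the limit of $x(t)$ solves (1).

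## 4 Illustrative Examples

The two examples below are not needed for the proof. Both use the original coordinates and $\lambda=1$.

*Example 1.* Minimize $x$ over $X=[0,\infty)$, with no other constraints. The network is $\dot x=2((x-1)^+-x)$. Its trajectory $x(t)=-e^{-2t}$ converges to the solution without ever entering $X$. Thus one cannot deduce Theorem 2 from the result of [1] by waiting for the state to reach the box.

*Example 2.* One might hope to shorten Lemma 1 further by using a purely quadratic Lyapunov function, as can be done for a related flow without the box activation [12]. For (2) this is not possible in general. Take $n=m=1$, no equality constraints, $Q=0$, $p=d=0$, $C=1$ and $X=[-1,1]$. The origin is an equilibrium. Suppose that a positive definite form

$$
W=\alpha x^2+2\beta xy+\gamma y^2
$$

is nonincreasing along all trajectories that start in $X\times\mathbb R$.

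At $x=-\frac12$ and $|y|\le\frac12$ we have $(\dot x,\dot y)=(0,-y)$, so $\dot W=\beta y-2\gamma y^2$. Taking small $y$ of both signs forces $\beta=0$. At $x=1$ and $y\ge1$ we have $(\dot x,\dot y)=(-4,1)$, so $\dot W=-8\alpha+2\gamma y$. This is positive for large $y$, a contradiction.

## 5 Concluding Remarks

For every solvable convex program (1), the stability and convergence of the Hu–Zhang network follow from the sector condition (4), the product rule and compactness. The proof covers all initial states. It also gives the explicit bound $\|u(t)-u^*\|\le\sqrt K\,\|u(t_0)-u^*\|$ for every equilibrium $u^*$, with $K$ depending only on $\|Q\|$ and $\|C\|$.

The argument uses the fact that the constraints are affine. The simulation in [1] that suggested convergence from outside $X$ involves a cubic constraint, so that particular problem is covered neither by the theorem of [1] nor by ours. It would be interesting to know whether an equally short argument handles nonlinear convex constraints.

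## References

1. Hu, X., Zhang, B.: Another Simple Recurrent Neural Network for Quadratic and Linear Programming. In: Advances in Neural Networks – ISNN 2009. LNCS. Springer (2009)
2. Xia, Y.: An Extended Projection Neural Network for Constrained Optimization. Neural Computation 16, 863–883 (2004)
3. Gao, X.: A Novel Neural Network for Nonlinear Convex Programming. IEEE Trans. Neural Netw. 15, 613–621 (2004)
4. Hu, X., Zhang, B.: A New Recurrent Neural Network for Solving Convex Quadratic Programming Problems with an Application to the k-Winners-Take-All Problem. IEEE Trans. Neural Netw. 20, 654–664 (2009)
5. Hu, X., Zhang, B.: An Alternative Recurrent Neural Network for Solving Variational Inequalities and Related Optimization Problems. IEEE Trans. Syst. Man Cybern. B 39, 1640–1645 (2009)
6. Khalil, H.K.: Nonlinear Systems, 3rd edn. Prentice Hall (2002)
7. Forti, M., Tesi, A.: New Conditions for Global Stability of Neural Networks with Application to Linear and Quadratic Programming Problems. IEEE Trans. Circuits Syst. I 42, 354–366 (1995)
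8. Dhingra, N.K., Khong, S.Z., Jovanović, M.R.: The Proximal Augmented Lagrangian Method for Nonsmooth Composite Optimization. arXiv:1610.04514 (2016)
9. Li, J., Guo, Q., Meng, D.: Projection-Free Gradient Tracking Neurodynamic for Distributed Nonnegative Sparse Optimization. arXiv:2611.07643 (2026)
10. Villani, C.: Hypocoercivity. Mem. Amer. Math. Soc. 202, no. 950 (2009)
11. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
12. Centorrino, V., Hoteit, R., Balta, E.C., Lygeros, J.: SPPID: Saddle-Point PID for Constrained Optimization. arXiv:2609.31086 (2026)
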